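\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{thmtools,thm-restate}

\declaretheorem[name=Theorem]{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{observation}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tow}{tow}
\DeclareMathOperator{\Var}{Var}

\title{Counting Exactly Reachable Sets of Houses\\
with Short Preference Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $m$ applicants has a strictly ordered list of acceptable houses.
A set of houses is \emph{exactly reachable} if it is the image of a Pareto
optimal matching. The best known construction has
$\binom{m}{\lceil m/2\rceil}$ exactly reachable sets and uses lists of length
about $m/2$. We construct instances with
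\[\Omega\left(2^m/\sqrt m\right)\]
exactly reachable sets, which is the same order of magnitude, whose lists have
length only $2\log^* m+O(1)$. We show that this length is optimal up to the
additive constant.

It follows that for lists of a fixed length $k$, the maximum number of exactly
reachable sets is $(2-\varepsilon_k+o(1))^m$, where $1/\varepsilon_k$ lies
between two towers of twos of height $k/2+O(1)$.
\end{abstract}

\section{Introduction}

\subsection{Definitions}

We use the terminology of Asinowski, Keszegh and Miltzow~\cite{AKM}. An instance
of the house allocation problem is a matrix $M$ with $m$ rows, one for each
applicant. A row lists distinct houses, with the most preferred one on the left.
Rows may differ in length, and we say that $M$ has \emph{at most $k$ columns} if
no row has more than $k$ houses.

A \emph{matching} $\tau$ assigns distinct houses to some of the rows, and every
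assigned row receives a house from its own list. A row prefers any of its houses
to being unassigned. The matching is a \emph{Pareto optimal matching} (POM) if no
other matching is at least as good for every row. A set of houses is
\emph{exactly reachable} if it is the image of a POM. We write $\mathcal E(M)$
for the family of exactly reachable sets, and
\[
f_k(m)=\max\{|\mathcal E(M)| : M \text{ has $m$ rows and at most $k$ columns}\}.
\]
Let $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$. The least $j\ge 0$ with
$\tow(j)\ge x$ is denoted by $\log^* x$.

\begin{example}[Henze, Jaume and Keszegh~\cite{HJK}]\label{ex:old}
Let row $r$ be $(1,2,\dots,\lfloor m/2\rfloor,p_r)$, where the house $p_r$ is
\emph{private}, that is, it occurs in no other row. Any $\lfloor m/2\rfloor$ rows
can take the common houses, after which the others take their private houses.
Hence $|\mathcal E(M)|=\binom{m}{\lceil m/2\rceil}=\Theta(2^m/\sqrt m)$.
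\end{example}

\subsection{Results}

\subsubsection{Many exactly reachable sets with few columns}

Example~\ref{ex:old} has $\lfloor m/2\rfloor+1$ columns. Our main result, proved
in Section~\ref{sec:lower}, matches it up to a constant factor with a number of
columns that is almost constant.

\begin{restatable}{thm}{thmLower}\label{thm:lower}
There are absolute constants $c>0$ and $C_0$ such that, whenever
$k\ge 2\log^* m+C_0$,
\[ f_k(m)\ \ge\ c\,\frac{2^m}{\sqrt m}. \]
\end{restatable}

\subsubsection{Optimality of the number of columns}

In Section~\ref{sec:upper} we show that neither the function $\log^*$ nor the
factor $2$ in front of it can be improved.

\begin{restatable}{thm}{thmUpper}\label{thm:upper}
For all $k$ and $m$,
\[ f_k(m)\ \le\ 2^m\exp\left(-\frac{m}{\tow(\lceil k/2\rceil+4)}\right). \]
\end{restatable}

The two theorems are combined in Section~\ref{sec:rates}.

\begin{restatable}{corollary}{corRates}\label{cor:rates}
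\leavevmode
\begin{enumerate}[label=(\roman*)]
\item For every $k$, the limit $\gamma_k=\lim_{m\to\infty}f_k(m)^{1/m}$ exists
and is less than $2$. It satisfies
\[ \log^*\frac1{2-\gamma_k}=\frac k2+O(1). \]
\item Let $m$ be large and $2^{m-m/\log_2m}\le T\le c\,2^m/\sqrt m$, with $c$ as
in Theorem~\ref{thm:lower}. Then the least $k$ with $f_k(m)\ge T$ is
$2\log^*m+O(1)$.
\end{enumerate}
\end{restatable}

\subsection{Motivation and related work}

Exactly reachable sets were first counted by Henze, Jaume and
Keszegh~\cite{HJK}, in order to bound the size of a subdivision that arises in
geometric pattern matching; see also~\cite{BA}. Asinowski, Keszegh and
Miltzow~\cite{AKM} proved $|\mathcal E(M)|\le\binom{m(\ln m+1)}{m}$. Gerbner et
al.~\cite{G} lowered this to a bound of the form $4^{m-o(m)}$, using a theorem of
Frankl and Pach. The lower bound in all of these papers is that of
Example~\ref{ex:old}.

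The number of columns is the main parameter in the complexity results
of~\cite{AKM}. There, two columns suffice to make the computation of
$|\mathcal E(M)|$ \#P-hard, and three columns make it NP-hard to decide whether
some POM uses a given house. We ask the corresponding extremal question: how
many columns are needed to make $\mathcal E(M)$ large? We know of no earlier work
on it. Disjoint copies of Example~\ref{ex:old} give only
$\gamma_k\ge 2-O(\log k/k)$. The construction also limits improvements of the
counting bound of~\cite{AKM}: a bound $(2-\varepsilon)^m$ is false already for
matrices with $2\log^*(1/\varepsilon)+O(1)$ columns.

Two of our tools are borrowed. Matching rows to one of two random houses by
means of an acyclic random graph is the idea behind cuckoo hashing~\cite{PR}. The
polynomials in Section~\ref{sec:upper} are of the kind used by Blokhuis~\cite{B}
and Alon~\cite{A} to bound Sperner capacities.

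\subsection{Preliminaries}

For a set $H$ of houses, $N(H)$ is the set of rows that contain a house of $H$.
By $G[H]$ we denote the bipartite graph on $H\cup N(H)$ in which each row is
joined to the houses of $H$ that it contains.

A matching is \emph{greedy} if it arises by processing all rows in some order,
where each row takes its leftmost free house if it has one. We need the
following facts, see \cite[Lemma~7]{AKM} and the discussion of incomplete lists
that precedes it.

\begin{lemma}[\cite{AKM}]\label{lem:equiv}
A set is exactly reachable if and only if it is the image of a greedy matching.
Moreover, suppose that a matching $\tau$ assigns all rows and that, in every row
$r$, all houses left of $\tau(r)$ lie in the image of $\tau$. Then this image is
exactly reachable.
\end{lemma}

The next statement is a standard consequence of Hall's theorem.

\begin{observation}\label{obs:hall}
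Let $H$ be an inclusion-minimal set of vertices on one side of a bipartite graph
that cannot be matched into the other side, and let $K$ be its neighbourhood.
Then $|K|=|H|-1$, the set $K$ can be matched into $H$, and the graph induced on
$H\cup K$ is connected.
\end{observation}

Finally we recall the Efron--Stein inequality in the form of Steele~\cite{S}.
Let $Z$ be a bounded function of $m$ independent random variables, and let
$Z^{(r)}$ be its value after the $r$th variable is resampled. Then
$\Var Z\le\frac12\sum_r\E(Z-Z^{(r)})^2$.

\section{Many exactly reachable sets with few columns}\label{sec:lower}

\thmLower*

We first describe the idea. Every row ends with a private house and tosses a
coin. The coin tells the row either to aim for its private house or to be a
\emph{helper}, which takes a house out of the way of the others. As in
Example~\ref{ex:old}, we need about $m/2$ houses for the helpers. Since the lists
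are short, most of these houses occur in few rows, and so many of them will find
no helper. Discarding all such coin outcomes would be far too expensive.

Instead we \emph{withdraw} a house that finds no helper. It stays unsold, and all
rows that contain it become helpers. The coins of these rows seem to be lost, but
we will be able to recover them. The new helpers must be served to the left of
the withdrawn house, and we add two columns on the left for this purpose. The new
helpers are few, so these columns need few houses, and each of these houses
occurs in many rows. It is therefore exponentially less likely to be withdrawn
itself. After $\log^*m$ repetitions nothing is left to repair.

\subsection{The random matrix}

Throughout this section $d$ is a sufficiently large absolute constant divisible
by $4$, and $m$ is sufficiently large in terms of $d$. Put
\[ d_0=d,\qquad d_{i+1}=\min\{\exp(d_i/200),\sqrt m\}, \]
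and let $t$ be the first index with $d_t=\sqrt m$. For $i+1<t$ we have
$d_{i+1}/400\ge 2^{d_i/400}$. Consequently
\begin{equation}\label{eq:par}
t\le\log^*m\qquad\text{and}\qquad\sum_{i=1}^t\frac1{d_i}\le\frac1{1000}.
\end{equation}

From left to right, the matrix $M$ consists of the \emph{levels}
$t,t-1,\dots,0$ and a final column of private houses $p_1,\dots,p_m$. Level $0$
has $d$ columns and every other level has two. Each column of level $i$ has its
own pool of $n_i=\lceil m/d_i\rceil$ houses. Its entries are drawn uniformly from
this pool, and all entries are independent.

The houses in the pools are called \emph{shared}. We number them $b_1,\dots,b_n$,
pool by pool from left to right. By~\eqref{eq:par} we have $m\le n\le 2m$, and
\begin{equation}\label{eq:early}
\parbox{0.8\textwidth}{the levels $t,\dots,1$ and the first $d/4$ columns of
level $0$ together have at most $0.3m$ houses.}
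\end{equation}
The \emph{weight} of a house $b$ of level $i$ is $w(b)=m/n_i\ge d_i/2\ge d/2$.
A given row contains $b$ with probability $w(b)/m$.

Independently of $M$ and of each other, the rows are declared \emph{helpers} with
probability $1/2$. Let $J_0$ be the set of helpers; from now on this word refers
only to $J_0$. We call the pair $(M,J_0)$ an \emph{outcome}.

\subsection{Clusters}

A set $H$ of shared houses is \emph{weak} if the helpers in $N(H)$ can be matched
into $H$ in the graph $G[H]$. In particular, there are then at most $|H|$ such
helpers. The houses of a component of $G[H]$ again form a weak set. The union of
two weak sets $H_1,H_2$ is also weak: use the first matching for the helpers in
$N(H_1)$, and the second one for the remaining helpers, which contain no house of
$H_1$.

A non-empty weak set $H$ is a \emph{cluster} if $G[H]$ is connected and at least
$m/10$ helpers lie outside $N(H)$. Let $W$ be the union of all clusters, which is
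a weak set. We write $\sigma(H)=|H|+|N(H)|$.

\begin{lemma}\label{lem:moment}
For every shared house $b$,
\[
\E\sum_{\text{clusters }H\ni b}2^{|H|}\sigma(H)^3\ \le\ \exp(-w(b)/30).
\]
The expected number of clusters $H\ni b$ for which $G[H]$ has a cycle is at most
$\exp(-w(b)/30)/m$.
\end{lemma}

\begin{proof}
Condition on $J_0$. Fix a set $H\ni b$ of $h$ shared houses, and let $w$ and
$\Pi$ be the sum and the product of their weights.

Suppose that $H$ is a cluster. We form a set $Q\subseteq N(H)$ of at most $3h$
rows. It consists of all helpers in $N(H)$, at most $h-1$ rows that connect $H$,
and the rows of one cycle of $G[H]$ if there is a cycle. Choose a spanning tree
of the graph induced on $H\cup Q$.

Accordingly, a \emph{certificate} is a set $Q$ of at most $3h$ rows that omits at
least $m/10$ helpers, together with a spanning tree of the complete bipartite
graph between $H$ and $Q$. It \emph{occurs} if all edges of the tree belong to
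$G[H]$ and no helper outside $Q$ lies in $N(H)$. A row avoids $H$ with
probability at most $\exp(-w/m)$. Hence a certificate occurs with probability at
most
\[ \exp(-w/10)\prod_{\text{tree edges }(r,a)}\frac{w(a)}m . \]
Root the tree at $b$. It is determined by a parent house for each row of $Q$ and
a parent row for each house other than $b$. So the probabilities of all
certificates sum to at most
\begin{multline*}
\exp(-w/10)\sum_{q\le3h}\binom mq\Big(\frac wm\Big)^q
\prod_{a\in H\setminus\{b\}}\frac{q\,w(a)}m\\
\le\ \Big(\frac{3h}m\Big)^{h-1}20^{3h}\,\Pi\,\exp(-w/20)\ =:\ P_H,
\end{multline*}
where we used $\sum_{q\le 3h}w^q/q!\le20^{3h}\exp(w/20)$.

Given that a certificate occurs, $|N(H)\setminus Q|$ is binomial with mean at
most $w$. Since $h\le w$, the conditional expectation of $\sigma(H)^3$ is
$O(w^3)$, with a constant that does not depend on $d$. Thus $H$ contributes
$O(2^hw^3)P_H$ to the first expectation. If $G[H]$ has a cycle, we can specify
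one more edge between $Q$ and $H$. Thus $H$ contributes at most $(3hw/m)P_H$ to
the second expectation. All weights are at least $d/2$, so for large $d$ the
first contribution is at most
\[ \tfrac12(h/m)^{h-1}\exp(-w/30), \]
and the second one is at most $1/m$ times this bound. Summing the bound over all
$H\ni b$ gives at most
\[
\tfrac12\exp(-w(b)/30)\sum_{h\ge1}\frac{h^{h-1}}{(h-1)!}
\big(2\exp(-d/60)\big)^{h-1}\ \le\ \exp(-w(b)/30).\qedhere
\]
\end{proof}

An outcome is \emph{regular} if there are at least $0.4m$ helpers and no cluster
has more than $m/10$ houses. By Chernoff's bound and Lemma~\ref{lem:moment}, this
fails with probability $\exp(-\Omega(m))$. By a \emph{component of $W$} we mean
the set of houses in a component of $G[W]$.

\begin{observation}\label{obs:regular}
In a regular outcome, every non-empty weak set $H$ with $|H|\le m/5$ and $G[H]$
connected is a cluster, and every component of $W$ is a cluster.
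\end{observation}

Indeed, such a set $H$ is avoided by at least $0.4m-m/5$ helpers. It follows that
the union of two clusters whose graphs intersect is a cluster. Hence the maximal
clusters are the components of $W$.

Let $Y_i$ be the union of the sets $N(H)$ over all clusters $H$ whose highest
level is $i$. An outcome is \emph{good} if it has the following three properties.
Here a row may only be matched to a house that it contains.
\begin{enumerate}[label=(G\arabic*),leftmargin=*]
\item It is regular, $|W|\le m/10$, and $G[W]$ is a forest.
\item $Y_t$ is empty, and for $0\le i<t$ the set $Y_i$ can be matched into the
houses of level $i+1$.
\item Every set of at most $m/10$ rows can be matched into the houses of the
first $d/4$ columns of level $0$.
\end{enumerate}

\begin{lemma}\label{lem:good}
The outcome is good with probability at least $0.9$.
\end{lemma}

\begin{proof}
We show that each property fails with probability at most $0.01$.

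(G1) By Lemma~\ref{lem:moment} we have $\E|W|\le2m\exp(-d/60)$, and the expected
number of clusters with a cycle is at most $2\exp(-d/60)$. Apply Markov's
inequality and Observation~\ref{obs:regular}.

(G2) Summing Lemma~\ref{lem:moment} over the houses of level $i$ gives
$\E|Y_i|\le2m\exp(-d_i/60)$. For $i=t$ this tends to zero. For $i<t$ it is at
most $2m/d_{i+1}^3$. So $|Y_i|\le n_{i+1}/d_{i+1}$, except with probability at
most $2/d_{i+1}$.

The set $Y_i$ is determined by $J_0$ and the levels $0,\dots,i$. Condition on
these data, and suppose that $Y_i$ obeys the bound above. View each row of $Y_i$
as an edge between its two houses of level $i+1$. These edges are independent and
uniform, so the resulting bipartite multigraph has a cycle with probability at
most
\[ \sum_{\ell\ge1}(|Y_i|/n_{i+1})^{2\ell}\le1/d_{i+1}. \]
In a forest, the edges can be matched to distinct endpoints by orienting each
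tree away from a root. Now sum over $i$ and use~\eqref{eq:par}.

(G3) If this property fails, then by Hall's theorem there are $s\le m/10$ rows
whose entries in these columns lie in a set of $s$ houses. For a fixed set of
$s$ houses and a fixed row, the probability of this is at most $(4s/m)^{d/4}$, by
the inequality of arithmetic and geometric means. The failure probability is
therefore at most
\[
\sum_{1\le s\le m/10}\binom ms^2\Big(\frac{4s}m\Big)^{sd/4}
\le\sum_{s\ge1}\Big(16e^2(2/5)^{d/4-2}\Big)^s\le0.01.\qedhere
\]
\end{proof}

\subsection{Withdrawing houses}

Given an outcome, we process $b_1,b_2,\dots,b_n$ in this order and withdraw some
of them. A row \emph{sees} a shared house $b$ if it contains $b$ and has no
withdrawn house left of $b$. This is already decided when $b$ is processed. A set
$J$ of rows \emph{supplies} a set $H$ of houses if the houses of $H$ can be
matched to distinct rows of $J$ that see them.

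After step $j$ we have a set $U_j$ of withdrawn houses, the set
$S_j=\{b_1,\dots,b_j\}\setminus U_j$ of kept houses, and a set $J_j$ of rows. We
start from $U_0=\varnothing$ and the set $J_0$ of helpers. Step $j$ is as follows.

\begin{quote}
If $b_j\in W$ and $J_{j-1}$ does not supply $(S_{j-1}\cap W)\cup\{b_j\}$, then
withdraw $b_j$, and obtain $J_j$ from $J_{j-1}$ by adding all rows that see
$b_j$. Otherwise keep $b_j$ and put $J_j=J_{j-1}$.
\end{quote}

A row that contains withdrawn houses sees the leftmost of them. With this remark,
induction on $j$ gives
\begin{equation}\label{eq:inv}
U_j\subseteq W,\qquad J_j=J_0\cup N(U_j),\qquad
J_j\text{ supplies }S_j\cap W .
\end{equation}
In particular, a row outside $N(W)$ sees all its shared houses.

Although the procedure only looks at $W$, it removes all small obstructions to
Hall's condition.

\begin{lemma}\label{lem:large}
In a good outcome, let $H\subseteq S_j$ be a minimal set that is not supplied by
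$J_j$. Then fewer than $m/10$ helpers lie outside $N(H\cup W)$, and $|H|>m/5$.
\end{lemma}

\begin{proof}
Let $K$ be the set of rows of $J_j$ that see a house of $H$. By
Observation~\ref{obs:hall}, $K$ can be matched into $H$. A helper in
$N(H)\setminus N(W)$ belongs to $K$, and its partner in this matching is not in
$W$. Since $W$ is weak, it follows that $H\cup W$ is weak.

Suppose that at least $m/10$ helpers lie outside $N(H\cup W)$. Then every
component of $G[H\cup W]$ gives a cluster. Hence $H\subseteq W$, which
contradicts~\eqref{eq:inv}. This proves the first claim. So $N(H\cup W)$ contains
more than $0.3m$ helpers. As $H\cup W$ is weak, we get $|H|+|W|>0.3m$, and the
second claim follows from (G1).
\end{proof}

Let $M_j$ be the matrix obtained from $M$ by deleting $b_{j+1},\dots,b_n$ from
all rows. Define
\[
E_j=S_j\cup\{p_r: r\notin J_j\}\qquad\text{and}\qquad\Delta_j=|J_j|-|S_j|.
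\]

\begin{lemma}\label{lem:reach}
If the outcome is good, $j\ge0.3m$ and $\Delta_j=0$, then
$E_j\in\mathcal E(M_j)$.
\end{lemma}

\begin{proof}
We first show that $J_j$ supplies $S_j$. Suppose not. Let $H\subseteq S_j$ be a
minimal set that is not supplied, and let $L$ be the set of rows of $J_j$ that
see no house of $H$. By Observation~\ref{obs:hall} and $\Delta_j=0$,
\[ |L|=|J_j|-(|H|-1)=|S_j\setminus H|+1. \]
To get a contradiction, it is enough to match the rows of $L$ to distinct houses
of $S_j$ that they see. By~\eqref{eq:early}, all houses used below are among
$b_1,\dots,b_j$.

Let $r\in L\cap N(W)$, and let $i$ be the largest index with $r\in Y_i$. Then
$i<t$, and $r$ contains no house of $W$ of a level higher than $i$. So $r$ sees
both of its houses of level $i+1$, and neither of them is withdrawn. We give $r$
its partner in the matching of $Y_i$ from (G2).

The rows of $L\setminus N(W)$ are helpers by~\eqref{eq:inv}. They see all their
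shared houses, so they lie outside $N(H\cup W)$. By Lemma~\ref{lem:large} there
are fewer than $m/10$ of them, and (G3) matches them into level $0$. None of
their houses is withdrawn. The matchings that we used go into different levels,
so together they give the contradiction.

Hence there is a bijection from $J_j$ to $S_j$ in which each row gets a house
that it sees. Give every other row its private house. By~\eqref{eq:inv}, these
other rows contain no house of $U_j$. So in $M_j$ every house left of a selected
position lies in $S_j$, and Lemma~\ref{lem:equiv} applies.
\end{proof}

The next lemma says that withdrawing loses no information.

\begin{lemma}\label{lem:inj}
Fix $M$ and $j$. Distinct sets $J_0$ for which $(M,J_0)$ is good give distinct
sets $E_j$.
\end{lemma}

\begin{proof}
The set $E_j$ determines $J_j$ and $U_j$. Hence it also determines $S_\ell$ and
the set of rows that see $b_\ell$, for every $\ell\le j$. We show how to recover
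$J_{\ell-1}$ from $J_\ell$. If $b_\ell$ is kept, the two sets are equal.
Otherwise they differ only in rows that see $b_\ell$. For such a row $r$ we claim:
\begin{quote}
$r\in J_{\ell-1}$ if and only if $S_{\ell-1}$ has a subset of size at most $m/10$
that is not supplied by $J_\ell\setminus\{r\}$.
\end{quote}
If $r\notin J_{\ell-1}$, then $J_\ell\setminus\{r\}\supseteq J_{\ell-1}$. By
Lemma~\ref{lem:large} there is no such subset.

Now let $r\in J_{\ell-1}$. Take a minimal set
$H\subseteq(S_{\ell-1}\cap W)\cup\{b_\ell\}$ that is not supplied by
$J_{\ell-1}$. It is a subset of $W$, and it contains $b_\ell$ by~\eqref{eq:inv}.
Let $K$ be the set of rows of $J_{\ell-1}$ that see a house of $H$. Then $r\in K$.
By Observation~\ref{obs:hall} we have $|K|=|H|-1$, and $H\cup K$ induces a
connected subgraph of $G[W]$.

A row of $J_\ell\setminus J_{\ell-1}$ contains $b_\ell$ and is not in $K$. Since
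$G[W]$ is a forest, it contains no other house of $H$. So every row of
$J_\ell\setminus\{r\}$ that sees a house of $H\setminus\{b_\ell\}$ lies in
$K\setminus\{r\}$. These are $|H|-2$ rows for $|H|-1$ houses. As
$|H|\le|W|\le m/10$, the claim follows.
\end{proof}

\subsection{Choosing the number of houses}

It remains to find one value of $j$ for which $\Delta_j=0$ holds with probability
$\Omega(1/\sqrt m)$. Write
\[
\Delta_j=|J_0|-j+\Phi_j,\qquad\text{where }\Phi_j=|U_j|+|J_j\setminus J_0|.
\]

\begin{lemma}\label{lem:var}
$\Var\Delta_j=O(m)$, uniformly in $j$.
\end{lemma}

\begin{proof}
It suffices to bound $\Var\Phi_j$. Different components of $W$ meet disjoint sets
of rows, so the procedure acts on each of them separately. Thus
$\Phi_j=\sum_C\varphi(C)$, summed over the components $C$ of $W$. Here
$0\le\varphi(C)\le\sigma(C)$, and $\varphi(C)$ depends only on $G[C]$ and on
$J_0\cap N(C)$.

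Resample the entries and the coin of one row $r$, and mark the quantities of the
new outcome by a prime. Let $F$ be the set of shared houses in the old or the new
version of $r$. Let $\Sigma$ be the sum of $\sigma(C)$ over the components of $W$
that meet $F$, and define $\Sigma'$ in the same way for the new outcome. We claim
that if both outcomes are regular, then
\begin{equation}\label{eq:diff}
|\Phi_j-\Phi_j'|\le\Sigma+\Sigma'.
\end{equation}
Let $C$ be a component of $W$ that avoids $F$. The resampling changes neither
$G[C]$ nor its coins. By Observation~\ref{obs:regular}, $C$ is a cluster in both
outcomes, so it lies in a component $C'$ of $W'$. If $C'$ also avoids $F$, the
same argument in the other direction gives $C'=C$, and $C$ contributes equally to
$\Phi_j$ and $\Phi_j'$. The components $C$ for which $C'$ meets $F$ have disjoint
graphs, which lie in the graphs counted by $\Sigma'$. So they contribute at most
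$\Sigma'$ to $\Phi_j$. Hence $\Phi_j-\Phi'_j\le\Sigma+\Sigma'$,
and~\eqref{eq:diff} follows by symmetry.

Next we bound the second moment of $\Sigma$, restricted to regular outcomes. The
old version of $r$ meets at most one component of $W$. By the symmetry between
the rows and Lemma~\ref{lem:moment}, the contribution of this component has
second moment at most
\[ \frac1m\,\E\sum_{\text{clusters }H}|N(H)|\,\sigma(H)^2\le2. \]
The new version of $r$ is independent of the old outcome. By
Lemma~\ref{lem:moment}, the component that contains its entry in a given column
of level $i$ makes a contribution with second moment at most $\exp(-d_i/60)$. The
square roots of these bounds, summed over all columns, give $O(1)$. By the
triangle inequality in $L^2$, the restricted second moment of $\Sigma$ is $O(1)$.
The same holds for $\Sigma'$.

Irregular outcomes have exponentially small probability, and
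$0\le\Phi_j\le3m$ always holds. Hence $\E(\Phi_j-\Phi_j')^2=O(1)$, and the
Efron--Stein inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The increment $\Phi_j-\Phi_{j-1}$ is non-negative. It is zero unless $b_j$ lies
in a cluster $H$, and in that case it is at most $\sigma(H)$. By
Lemma~\ref{lem:moment} its expectation is at most $0.01$. So $\E\Delta_j$ starts
at $m/2$ and drops by an amount between $0.99$ and $1$ in each step. Choose
$j_0\in[0.5m,0.51m]$ with $|\E\Delta_{j_0}|\le1$.

By Lemma~\ref{lem:var} and Chebyshev's inequality, there is an integer
$a=O(\sqrt m)$ such that $\Delta_{j_0-a}>0>\Delta_{j_0+a}$ with probability at
least $0.9$. The integer sequence $\Delta_j$ never drops by more than $1$, so in
this case it has a zero between these two indices. By Lemma~\ref{lem:good}, some
fixed $j\in[j_0-a,j_0+a]$ satisfies
\[
\Pr(\text{the outcome is good and }\Delta_j=0)\ \ge\ \frac{0.8}{2a+1}.
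\]
The set $J_0$ is uniform and independent of $M$. So there is a matrix $M$ for
which this event holds for at least $0.8\cdot2^m/(2a+1)$ sets $J_0$. By
Lemmas~\ref{lem:reach} and~\ref{lem:inj}, they give as many distinct members of
$\mathcal E(M_j)$. The matrix $M_j$ has at most $2t+d+1\le2\log^*m+d+1$ columns.
The finitely many small values of $m$ are covered by decreasing $c$.
\end{proof}

Every row of $M_j$ ends with a private house, so entries appended on the right
are never selected. Hence all lists can be given length exactly $k$.

\section{Optimality of the number of columns}\label{sec:upper}

\thmUpper*

For the induction we need a larger family of sets. A \emph{partial greedy
matching} is produced by a sequence of distinct rows, not necessarily all of
them, each of which takes its leftmost free house. Let $\mathcal F(M)$ be the
family of images of partial greedy matchings. A row is \emph{idle} in such a
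matching if it is unassigned although one of its houses is unused. For
$S\in\mathcal F(M)$, let $u(S)$ be the least number of idle rows in a partial
greedy matching with image $S$. For $0<\lambda\le1$ put
\[ Z(M,\lambda)=\sum_{S\in\mathcal F(M)}\lambda^{u(S)}. \]
This is non-decreasing in $\lambda$. Exactly reachable sets have $u(S)=0$ by
Lemma~\ref{lem:equiv}, so $|\mathcal E(M)|\le Z(M,\lambda)$.

\begin{lemma}\label{lem:poly}
Let $X_1,\dots,X_g$, where $g\ge0$, be sets of houses such that the sets $N(X_i)$
are pairwise disjoint. The number of sets in $\mathcal F(M)$ that meet every
$X_i$ is at most
\[ 2^m\prod_{i=1}^g\big(1-2^{-|N(X_i)|}\big). \]
\end{lemma}

\begin{proof}
Identify the houses with positive integers. For each $S\in\mathcal F(M)$ fix a
partial greedy matching $\tau$ with image $S$, and define the multilinear
polynomial
\[ \phi_S(x_1,\dots,x_m)=\prod_{r\text{ assigned}}(x_r-\tau(r)). \]
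For a set $T$ of houses, let $z_r(T)$ be the leftmost house of row $r$ outside
$T$, or $0$ if there is none. If $S\subseteq T$, then $\phi_S(z(T))\ne0$. If
$S\not\subseteq T$, consider the first row $r$ in the sequence with
$\tau(r)\notin T$. The houses left of $\tau(r)$ were taken earlier, so they are
in $T$. Hence $\tau(r)=z_r(T)$ and $\phi_S(z(T))=0$. When $\mathcal F(M)$ is
ordered by size, the matrix $(\phi_S(z(S')))_{S,S'}$ is therefore triangular with
non-zero diagonal. So the polynomials $\phi_S$ are linearly independent.

Suppose that $S$ meets $X_i$, and let $T$ be the complement of $X_i$. The row $r$
found above lies in $N(X_i)$. So $\phi_S$ becomes the zero polynomial when we
substitute $x_r=z_r(T)$ for all $r\in N(X_i)$. This substitution does not depend
on $S$. It is a non-zero linear functional on the $2^{|N(X_i)|}$-dimensional
space of multilinear polynomials in these variables. The polynomials that we
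count lie in the tensor product of the $g$ kernels and the space of multilinear
polynomials in the remaining variables. This product has the stated dimension.
\end{proof}

Define $y_0=2$ and $y_{j+1}=2^{48y_j^3}$.

\begin{lemma}\label{lem:ind}
If $M$ has $m$ rows and at most $2j$ columns, then
\[ Z(M,1/y_j)\le2^m\exp(-m/y_j). \]
\end{lemma}

\begin{proof}
We use induction on $j$. For $j=0$ we have $Z=1$ and the claim holds. Let $M$
have at most $2j+2$ columns and write $y=y_j$. Note that $2j+2\le y$. Let $B_0$
be the set of houses in the first two columns. We distinguish two cases.

\medskip\noindent
\emph{Case 1: $|B_0|\le m/(4y^2)$.} Delete the houses of $B_0$ from all rows. The
resulting matrix $M'$ has at most $2j$ columns. In a partial greedy matching of
$M$ with image $S$, drop the rows that take houses of $B_0$. We get a partial
greedy matching of $M'$ with image $S\setminus B_0$ and with at most $|B_0|$
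additional idle rows. At most $2^{|B_0|}$ sets $S$ give the same set
$S\setminus B_0$. Using $\ln(2y)\le2y$, we obtain
\[
Z(M,1/y)\le(2y)^{|B_0|}Z(M',1/y)\le2^m\exp\Big(\frac m{2y}-\frac my\Big).
\]
This suffices, because $y_{j+1}\ge2y$.

\medskip\noindent
\emph{Case 2: $|B_0|>m/(4y^2)$.} Put $D=16y^3$, so that $y_{j+1}=8^D$. A house is
\emph{light} if it occurs in at most $D$ rows, and \emph{heavy} otherwise. The
number $h$ of heavy houses is at most $ym/D=m/(16y^2)$.

We form pairwise disjoint sets of one or two light houses. Each of the $p$ light
houses in the first column forms a set by itself. For each of the $q$ other light
houses of $B_0$, choose a row that has it in second place. Group these $q$ houses
by the first entry of the chosen row, and pair them up within each group. There
are at most $p+h$ groups, and each leaves at most one house unpaired. So the
number of sets is at least
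\[
p+\frac{q-p-h}2\ \ge\ \frac{|B_0|-2h}2\ \ge\ \frac m{16y^2}.
\]

If a partial greedy matching uses no house of such a set $X$, then some row of
$N(X)$ is idle. For a single house, this is a row that begins with it. For a
pair, each of the two chosen rows can only take their common first house, so one
of them is idle.

Each set $X$ has $|N(X)|\le2D$, and these rows contain houses of at most $2Dy$ of
our sets, including $X$. So we can greedily select sets $X_1,\dots,X_g$ with
pairwise disjoint $N(X_i)$, where
\[ g\ \ge\ \frac m{32Dy^3}=\frac m{2D^2}. \]
Let $I\subseteq\{1,\dots,g\}$, and consider the sets $S\in\mathcal F(M)$ that
avoid exactly the $X_i$ with $i\in I$. They satisfy $u(S)\ge|I|$, and by
Lemma~\ref{lem:poly} there are at most $2^m(1-4^{-D})^{g-|I|}$ of them. Summing
over $I$ gives
\[
Z(M,8^{-D})\le2^m\big(1-4^{-D}+8^{-D}\big)^g
\le2^m\exp\Big(-\frac{m}{4D^2\,4^{D}}\Big)\le2^m\exp(-m/8^{D}),
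\]
since $4D^2\le2^D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $y_0^{13}\le\tow(4)$ and $y_{j+1}^{13}=2^{624y_j^3}\le2^{y_j^{13}}$.
Hence $y_j\le\tow(j+4)$. Apply Lemma~\ref{lem:ind} with $j=\lceil k/2\rceil$.
\end{proof}

\section{Growth rates and open questions}\label{sec:rates}

\corRates*

\begin{proof}
(i) Stacking two matrices with disjoint sets of houses shows that
$f_k(m+m')\ge f_k(m)f_k(m')$. By Fekete's lemma, $\gamma_k$ exists and equals
$\sup_m f_k(m)^{1/m}$. Since $2(1-e^{-x})\ge x$ for $0\le x\le1$,
Theorem~\ref{thm:upper} gives
\[ 2-\gamma_k\ge1/\tow(\lceil k/2\rceil+4). \]
For large $k$, apply Theorem~\ref{thm:lower} with
$m=\tow(\lfloor(k-C_0)/2\rfloor)$. It gives
\[ \gamma_k\ge2(c/\sqrt m)^{1/m}\ge2-1/\log_2m, \]
so $1/(2-\gamma_k)\ge\tow(\lfloor(k-C_0)/2\rfloor-1)$.

(ii) By Theorem~\ref{thm:lower}, $2\log^*m+O(1)$ columns are enough. Conversely,
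suppose that $f_k(m)\ge2^{m-m/\log_2m}$. Then Theorem~\ref{thm:upper} gives
$\tow(\lceil k/2\rceil+4)\ge\log_2m$, and so $\lceil k/2\rceil+5\ge\log^*m$.
\end{proof}

Our construction does not beat Example~\ref{ex:old} when the length of the lists
is unrestricted. For such lists the case $g=0$ of Lemma~\ref{lem:poly} leaves a
gap of order $\sqrt m$, and we do not know whether
$|\mathcal E(M)|=O(2^m/\sqrt m)$ holds for every matrix. If it does, then
$2\log^*m+O(1)$ columns attain the unrestricted maximum up to a constant factor.
It would also be interesting to determine $\gamma_k$ for small $k$, for instance
$k=3$.

\end{document}
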